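# How Often the Consistent Maximum-Likelihood Estimate for a Mixture of Normal Distributions Fails to Be Unique

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

Suppose that $x_1,\dots,x_N$ are drawn independently from a density

$$p(x)=\sum_{i=1}^m\alpha_ip_i(x),\qquad x\in\mathbb R^n,\quad m\ge2,$$

where $p_i$ is normal with mean $\mu_i$ and covariance matrix $\Sigma_i$. All of the parameters $\theta=\{\alpha_i,\mu_i,\Sigma_i\}$ are to be estimated, and the $\Sigma_i$ are unrestricted. True values carry a superscript $o$. We assume that the $\alpha_i^o$ are positive and that the pairs $(\mu_i^o,\Sigma_i^o)$ are distinct. With $r_i=\alpha_ip_i/p$, the stationary points of $L=\sum_k\log p(x_k)$ are the solutions of the likelihood equations $\alpha_i=A_i$, $\mu_i=M_i$, $\Sigma_i=S_i$, where

$$A_i=\frac1N\sum_kr_i(x_k),\qquad M_i=\frac{\sum_kr_i(x_k)x_k}{NA_i},\qquad S_i=\frac{\sum_kr_i(x_k)(x_k-\mu_i)(x_k-\mu_i)^T}{NA_i}.$$

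Peters and Walker [13] proposed solving these equations by iterating the map

$$\Phi_\epsilon(\theta)=(1-\epsilon)\theta+\epsilon(A,M,S).\tag{1}$$

For $\epsilon=1$, this agrees to first order with the EM algorithm [6]. They proved two assertions, each with probability tending to 1. First, as in Chanda [4], a small neighborhood of $\theta^o$ contains exactly one solution. Second, the iteration converges locally to that solution if $0<\epsilon<4/[m(n+1)(n+2)]$. They later extended the range to $0<\epsilon<2$ and obtained almost sure statements [14]; see also Redner and Walker [15]. These results do not say how fast the probability tends to 1.

Related work suggests an exponential rate. Eaton and Freedman [8] obtain one for unimodality of the likelihood of two normal samples with a common mean. Mei, Bai, and Montanari [11] match sample and population critical points with confidence $1-\delta$ from a sample size nearly linear in $\log(1/\delta)$. They assume sub-Gaussian gradients and sub-exponential Hessians, and their mixture example has known covariances. Covariances are also known in the mixture examples of Balakrishnan, Wainwright, and Yu [3] and of Wu, Yang, Zhao, and Zhu [17], the latter of whom bound the fluctuations of the EM convergence rate. Kwon and Caramanis [9] estimate spherical variances, and a factor $\log^2(1/\delta)$ appears in their sufficient sample size. Their result concerns the accuracy of a sample-splitting scheme, however, and not uniqueness. Additional solutions have been described for nearly singular fits by Day [5] and for specially designed samples by Améndola, Drton, and Sturmfels [1]. We know of no lower bound for the probability of multiple solutions near $\theta^o$.

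Below, we determine the rate for every fixed normal mixture. Say that $\Sigma_i^o$ *dominates* if $\Sigma_i^o-\Sigma_j^o$ is positive-definite for all $j\ne i$. If some covariance matrix dominates, the rate is exponential. If none does, we show that

$$\Pr\{\text{there is more than one solution near }\theta^o\}=\exp\{-(c+o(1))\sqrt N\},$$

and we identify the constant $c\in(0,\infty)$. The sample size needed for confidence $1-\delta$ is then asymptotic to $c^{-2}\log^2(1/\delta)$ as $\delta\to0$. The same formula gives the probability that the iteration has no common limit near $\theta^o$, for each step-size in $(0,2)$. We also find the exact exponent for the probability that its convergence is slower than a prescribed rate. If $n\ge2$ and no covariance matrix dominates, then $c\le1/\sqrt2$ however widely the components are separated.

The cause of failure is one observation at distance of order $N^{1/4}$, claimed about equally by two components. Such an observation enlarges the covariance of whichever component takes it, enough for that component to keep it. That an observation can reinforce its own assignment is familiar from $k$-means clustering; see Telgarsky and Vattani [16]. That one large summand governs deviations with stretched-exponential tails goes back to Nagaev [12], and Augeri [2] proves a result of this kind for extreme eigenvalues. Here the remaining observations may also have to deviate in order to bring the tie about, and this enters the constant.

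## 2. The iterative procedure in natural coordinates.

It is convenient to write

$$\alpha_ip_i(x)=\exp\{\eta\cdot T_i(x)-\psi(\eta)\},\qquad \eta\cdot T_i(x)=e_i+b_i^Tx-\tfrac12x^TP_ix,$$

where $P_i=\Sigma_i^{-1}$, $b_i=P_i\mu_i$, $e_m=0$, and $\psi$ normalizes $p$. The vector $\eta$ lists $e_1,\dots,e_{m-1}$, the $b_i$, and the $P_i$. It is a smooth coordinate for $\theta$ and ranges over an open convex set. We call $\eta\cdot T_i(x)$ the $i$th *exponent* at $x$.

For $\ell(x,\eta)=\log p(x)$, one has the usual decomposition into missing and complete information [10]:

$$\nabla\ell=\sum_ir_iT_i-\nabla\psi,\qquad\nabla^2\ell=H(x,\eta)-C(\eta),$$

$$H=\sum_{i<j}r_ir_j(T_i-T_j)(T_i-T_j)^T,\qquad C(\eta)=\nabla^2\psi(\eta)>0.$$

Thus $v^THv$ is the variance of $v\cdot T_i(x)$ when $i$ is chosen with probability $r_i$. For $\eta$ in a compact set, the derivatives of $\ell$ of order $j=1,2,3$ are $O(1+|x|^{2j})$. With $E$ denoting expectation under the true density, set

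$$g=\frac1N\nabla L,\qquad B_N(\eta)=\frac1N\sum_kH(x_k,\eta),\qquad B(\eta)=EH(x,\eta).$$

We write $B$ and $C$ for $B(\eta^o)$ and $C(\eta^o)$. The Fisher information $J=C-B$ is positive-definite. Indeed, a null vector would give an identity $\sum f_ip_i\equiv0$ with polynomials $f_i$ not all zero, whereas one term of such a sum outgrows the others along a generic ray. Hence the largest eigenvalue $\rho^o$ of $C^{-1}B$ is less than 1.

The parameter $\eta'$ with $\nabla\psi(\eta')=\nabla\psi(\eta)+g(\eta)$ has weights $A_i$, means $M_i$, and covariances $S_i-(M_i-\mu_i)(M_i-\mu_i)^T$. Consequently, for small $g$, the map (1) is a fixed smooth function of $\eta$ and $g(\eta)$, and

$$\Phi_\epsilon(\eta)=\eta+\epsilon C(\eta)^{-1}g(\eta)+O(|g(\eta)|^2).\tag{2}$$

Its derivative at a solution is $(1-\epsilon)I+\epsilon C(\eta)^{-1}B_N(\eta)$. We call the largest eigenvalue of $C(\eta)^{-1}B_N(\eta)$ the *rate* of the solution, since it is the local convergence factor for $\epsilon=1$. The rate is less than 1 exactly when the solution is a nondegenerate local maximum. In that case, $\Phi_\epsilon$ is locally contractive there for every $\epsilon\in(0,2)$.

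We next describe where two components can compete for a remote observation. For $u\ne0$ and $i\ne j$, put

$$h_i(u)=u^TP_i^ou,\qquad h(u)=\min_ih_i(u),\qquad a_{ij}(u)=\lim_{R\to\infty}R^{-2}(T_i-T_j)(Ru).$$

The vector $a_{ij}(u)$ is nonzero and quadratic in $u$. Let $\Gamma_{ij}$ be the set of pairs $(u,z)$, $u\ne0$, with the following property. Along some sequence $R\to\infty$, there are $u_R\to u$ and $z_R\to z$ for which $r_i$ and $r_j$, evaluated at

$$x=Ru_R,\qquad\eta=\eta^o+z_R/R,$$

both stay bounded away from zero.

**Lemma 1:**

(i) *If $(u,z)\in\Gamma_{ij}$, then $h_i(u)=h_j(u)=h(u)$, and $(tu,z/t)\in\Gamma_{ij}$ for all $t>0$.*

(ii) *If $(u,z)\in\Gamma_{ij}$, then $u_R$ and $z_R$ can be chosen for all large real $R$, and so that $r_i=r_j\to\frac12$.*

(iii) *If no covariance matrix dominates, then some $\Gamma_{ij}$ is nonempty. If also $n\ge2$, then some $\Gamma_{ij}$ contains a point $(u,0)$.*

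**Proof:** The $i$th exponent divided by $R^2$ tends to $-h_i(u)/2$, which gives the first part of (i). For the second part, replace $R$ by $R/t$.

For (ii), call $(u',z')$ *tied at $R$* if, at $x=Ru'$ and $\eta=\eta^o+z'/R$, the $i$th and $j$th exponents are equal and no other exceeds them. Along the given sequence, these two exponents are within $O(1)$ of the largest. We can raise both to the largest value by subtracting multiples of $I$ of size $O(R^{-2})$ from $P_i$ and $P_j$. This moves $z_R$ by $O(1/R)$. Hence the distance from $(u,z)$ to the set of points tied at $R$, capped at 1, has lower limit 0 as $R\to\infty$.

Being tied is a semialgebraic condition on $(R,u',z')$. The distance is therefore a semialgebraic function of $R$, and such a function is eventually monotone [7]. So it tends to 0. Now choose tied points converging to $(u,z)$, and subtract $R^{-3/2}I$ from both $P_i$ and $P_j$. The two exponents remain equal and exceed all others by an amount of order at least $R^{1/2}$.

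For (iii), first let $n\ge2$ and $\eta=\eta^o$. If the two largest exponents coincide on an unbounded set, take for $u$ a limiting direction of that set. Otherwise, since the exterior of a ball is connected, a single exponent, say the $i$th, is largest outside some ball. Each quadratic $\eta^o\cdot(T_i-T_j)$ is then bounded below, so $P_j^o-P_i^o\ge0$. As $\Sigma_i^o$ does not dominate, one of these matrices has a null vector $u$. The corresponding quadratic is affine and bounded below on the line through $u$, hence constant there. Thus $(u,0)\in\Gamma_{ij}$.

If $n=1$, at least two components share the largest variance. Among these, let $i$ and $j$ have the largest and second largest means. Subtract $2(b_i^o-b_j^o)/R$ from $P_j^o$. At $x=R$, the $i$th and $j$th exponents then differ by a constant and eventually exceed the rest. ∎

Finally, for $\rho^o<\lambda\le1$, define $D_\lambda=\lambda C-B>0$ and $\|a\|_\lambda^2=a^TD_\lambda^{-1}a$, so that $D_1=J$. Set

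$$c(\lambda)=\inf\Big\{\tfrac12h(u)+\tfrac12z^TJz:\ i\ne j,\ (u,z)\in\Gamma_{ij},\ \|a_{ij}(u)\|_\lambda\ge2\Big\}.\tag{3}$$

By Lemma 1, $0<c(\lambda)<\infty$ when no covariance matrix dominates. The constant of the introduction is $c(1)$, which is evaluated further in Section 4.

## 3. The probability of failure.

Let $U=\{\eta:(\eta-\eta^o)^TC(\eta-\eta^o)\le s^2\}$. For $\rho^o<\lambda\le1$, let $F_N(\lambda)$ be the event that the following statement is *false*: $U$ contains exactly one solution of the likelihood equations, and its rate is less than $\lambda$.

**Theorem 1.** *Let $s>0$ be sufficiently small, and let $\rho^o<\lambda\le1$.*

(a) *If no covariance matrix dominates, then*

$$\lim_{N\to\infty}N^{-1/2}\log\Pr F_N(\lambda)=-c(\lambda).$$

*For $\lambda=1$, the same limit holds for the smaller event that $U$ contains at least two nondegenerate local maxima of $L$. For $\lambda<1$, it holds for the smaller event that $U$ contains a local maximum with rate in $(\lambda,1)$.*

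(b) *If some covariance matrix dominates, then there are $\kappa_1,\kappa_2>0$ such that $e^{-\kappa_1N}\le\Pr F_N(\lambda)\le e^{-\kappa_2N}$ for large $N$.*

For the iteration itself, we obtain the following.

**Corollary.** *Suppose that no covariance matrix dominates. Fix $0<\epsilon<2$, and let $s$ be sufficiently small. The probability that the iterates of $\Phi_\epsilon$ fail to converge to one common limit from all starting values in $U$ is $\exp\{-(c(1)+o(1))\sqrt N\}$.*

From now on, $R=N^{1/4}$, and $s$ is small enough that $B(\eta)-C(\eta)\le-J/2$ on $U$. Routine probability estimates are collected in the Appendix. All of our lower bounds at speed $\sqrt N$ come from the next lemma.

**Lemma 2:** *Fix $u\ne0$, $z$, $i\ne j$, and numbers $t_1,\dots,t_q$, and put $a=a_{ij}(u)$. Suppose that there are $\eta_R=\eta^o+(z+o(1))/R$ and points $x_R^{(l)}=R(u+o(1))$, $l=1,\dots,q$, at which $r_i+r_j\to1$ and $r_i/r_j\to e^{-2t_l}$ under $\eta_R$. Fix also a vector $\xi$, a closed ball $W$ about $0$, and $\gamma>0$. Then, with probability at least*

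$$\exp\{-R^2(\tfrac q2h(u)+\tfrac12z^TJz+o(1))\},$$

*the function $w\mapsto L(\eta_R+w/R^2)$ is, up to a constant, within $\gamma$ in $C^2(W)$ of*

$$f(w)=\xi\cdot w-\tfrac12w^TJw+\sum_{l=1}^q\log\cosh(\tfrac12a\cdot w-t_l).\tag{4}$$

**Proof:** Require that $|x_l-x_R^{(l)}|\le R^{-2}$ for $l\le q$. This has probability $\exp\{-R^2(\frac q2h(u)+o(1))\}$, and it disturbs each exponent by only $O(1/R)$. Let $\bar a=\lim R^{-2}(T_i+T_j)(Ru)/2$. Up to a constant, $\ell(x_l,\eta_R+w/R^2)$ then converges in $C^2(W)$ to

$$\bar a\cdot w+\log\cosh(\tfrac12a\cdot w-t_l).$$

Let $G$ be the event that

$$\Lambda(w)=\sum_{k>q}\big[\ell(x_k,\eta_R+w/R^2)-\ell(x_k,\eta_R)\big]$$

is within $\gamma/2$ in $C^2(W)$ of $(\xi-q\bar a)\cdot w-\frac12w^TJw$. It is independent of $x_1,\dots,x_q$, so it remains to bound $\Pr G$ from below.

Let $Q$ be the law under which the $x_k$, $k>q$, are sampled with parameter $\eta_R$. Under $Q$, Lyapunov's theorem shows that $\nabla\Lambda(0)$ is asymptotically normal with mean 0 and covariance $J$. Chebyshev's inequality and the bound on third derivatives show that $\nabla^2\Lambda\to-J$ in probability, uniformly on $W$. Hence $\liminf Q(G)>0$.

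By Taylor's theorem, the log-likelihood ratio $\sum_{k>q}[\ell(x_k,\eta_R)-\ell(x_k,\eta^o)]$ has, under $Q$, mean $R^2(\frac12z^TJz+o(1))$ and variance $O(R^2)$. It is therefore at most $R^2(\frac12z^TJz+o(1))$ with $Q$-probability tending to 1. Changing measure gives $\Pr G\ge\exp\{-R^2(\frac12z^TJz+o(1))\}$. ∎

**Proof of Theorem 1:** *The lower bound in* (a). Take $(u,z)\in\Gamma_{ij}$ with $\|a\|_\lambda>2$, where $a=a_{ij}(u)$. By Lemma 1(i), we can do so with $\frac12h(u)+\frac12z^TJz$ as near to $c(\lambda)$ as we please. By Lemma 1(ii), Lemma 2 applies with $q=1$ and $t_1=0$. The Hessian of (4) is

$$-J+\omega aa^T,\qquad\omega=\tfrac14\operatorname{sech}^2(\tfrac12a\cdot w).$$

If $\lambda=1$, take $\xi=0$ and put $\beta=\|a\|_1^2/4>1$. The critical points of $f$ are $w=tJ^{-1}a/(2\beta)$, where $t=\beta\tanh t$. This equation has two nonzero roots, and $\beta\operatorname{sech}^2t<1$ at both. So $f$ has two nondegenerate maxima. They persist under small $C^2$ perturbations, and the corresponding maxima of $L$ lie in $U$ for large $N$.

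If $\lambda<1$, then $\|a\|_1<\|a\|_\lambda$. Choose $w_0$ at which $\|a\|_\lambda^{-2}<\omega<\|a\|_1^{-2}$, and choose $\xi$ to make $w_0$ critical. Then $-J+\omega aa^T$ is negative-definite, while $-D_\lambda+\omega aa^T$ has a positive eigenvalue. For small $\gamma$ and large $N$, the function $L$ has a local maximum at which $B_N(\eta)-C(\eta)$ is near the first matrix. At that point, $B_N(\eta)-\lambda C(\eta)$ is near the second. The rate thus lies in $(\lambda,1)$.

*The upper bound in* (a). Fix $K>c(\lambda)$ and a small $\gamma>0$. Call $x_k$ an *outlier* if $|x_k|>\tau R$. Let $g^*$ and $B_N^*$ be $g$ and $B_N$ with the terms from outliers omitted, and put $Z=Rg^*(\eta^o)$. By the Appendix and the normal tail bound, we can choose $K_1,K_2$ depending only on $K$, then $\tau$, and then $q_0$, so that the following hold outside an event of probability $O(e^{-KR^2})$:

- $|Z|\le K_1$;
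- $\|B_N^*(\eta)-B(\eta)\|\le\gamma$ on $U$;
- there are at most $q_0$ outliers, each of norm at most $K_2R$.

Assume that these hold and that $N$ is large.

We first locate the solutions. On $U$, we have $\nabla g^*\le-J/3$ and $g-g^*=O(R^{-2})$. It follows that $(\eta-\eta^o)\cdot g(\eta)<0$ whenever $|\eta-\eta^o|\ge K_3/R$, where $K_3$ depends only on $K_1$ and $J$. So $U$ contains a solution, and every solution in $U$ is within $K_3/R$ of $\eta^o$. In that region, $\|\nabla g^*+J\|\le\gamma+o(1)$. Hence, for every solution in $U$, the vector $z=R(\eta-\eta^o)$ satisfies

$$|z|\le K_3,\qquad|Jz-Z|\le2\gamma K_3.\tag{5}$$

Now suppose that $F_N(\lambda)$ occurs. We claim that there are a point $\eta$ satisfying (5) and a unit vector $v$ with $v^TB_N(\eta)v\ge\lambda v^TC(\eta)v$. If the solution is unique, this is the definition of its rate. If there are two solutions, then by Rolle's theorem the second derivative of $L$ along the segment joining them vanishes somewhere. The conditions (5) are convex and so hold there too.

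Denote the outliers by $Ru_1,\dots,Ru_q$. Subtracting $B_N^*$ gives

$$\frac1N\sum_{l=1}^qv^TH(Ru_l,\eta^o+z/R)\,v\ \ge\ (1-\gamma')\,v^TD_\lambda v,\qquad\gamma'=2\gamma\|D_\lambda^{-1}\|.\tag{6}$$

We take $\gamma$ small enough that $\gamma'<1$, so $q\ge1$.

Let $\mathcal S_N^q$ be the set of $(Z,u_1,\dots,u_q)$, with $|Z|\le K_1$ and $\tau\le|u_l|\le K_2$, for which (5) and (6) hold for some $z$ and some unit $v$. Define

$$\mathcal I(Z,u_1,\dots,u_q)=\tfrac12Z^TJ^{-1}Z+\tfrac12\sum_lh(u_l).$$

We show that every limit point of the sets $\mathcal S_N^q$, as $N\to\infty$, satisfies

$$\mathcal I\ge\sqrt{1-\gamma'}\;c(\lambda)-\kappa\gamma,\tag{7}$$

with $\kappa$ independent of $\gamma$, $\tau$, and $q$. This says that several outliers acting together are no cheaper than one.

Pass to a subsequence along which $z$, $v$, and the weights $r_i$ at each outlier also converge. A variance is at most one quarter of the squared range. So the $l$th term on the left of (6) tends either to zero or to at most $\frac14(v\cdot a_{ij}(u_l))^2$, where $i\ne j$ are indices whose weights at that outlier have positive limits. In the latter case, $(u_l,z)\in\Gamma_{ij}$, and we put $y_l=\frac12\|a_{ij}(u_l)\|_\lambda$. Discard the outliers of the former kind. By (6) and Schwarz's inequality, $\sum y_l^2\ge1-\gamma'$. Hence

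$$Y=(1-\gamma')^{-1/2}\sum_ly_l\ge1.$$

Choose $l$ to minimize $h(u_l)/y_l$, and put $t^2=Y/y_l\ge1$. By Lemma 1(i), the pair $(tu_l,z/t)$ is admissible in (3). Therefore

$$2c(\lambda)\le Y\frac{h(u_l)}{y_l}+z^TJz\le(1-\gamma')^{-1/2}\sum_{l'}h(u_{l'})+z^TJz.$$

Together with (5), this proves (7).

By compactness, for large $N$ the set $\mathcal S_N^q$ lies in a fixed compact set on which $\mathcal I\ge\sqrt{1-\gamma'}\,c(\lambda)-(\kappa+1)\gamma$. Apply part (iii) of the lemma in the Appendix, and sum over $q\le q_0$ and over the at most $N^q$ choices of outliers. This yields

$$\limsup R^{-2}\log\Pr F_N(\lambda)\le-\sqrt{1-\gamma'}\,c(\lambda)+(\kappa+1)\gamma.$$

Letting $\gamma\to0$ establishes (a).

*Part* (b). Suppose that $\Sigma_i^o$ dominates. For small $s$, the weights $r_j$, $j\ne i$, decay like a Gaussian function of $x$, uniformly on $U$. Thus $H$ is bounded on $\mathbb R^n\times U$. By the Appendix, for any $\gamma>0$ we have $|g(\eta^o)|\le\gamma$ and $\|B_N(\eta)-B(\eta)\|\le\gamma$ on $U$, except with exponentially small probability. For small $\gamma$, the function $L/N$ is then strongly concave on $U$ and has a unique stationary point there, within $O(\gamma)$ of $\eta^o$. Its rate is less than $\lambda$ because $B<\lambda C$.

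For the lower bound, note that $\sum\alpha_i\mu_i$ equals the sample mean at every solution. So $U$ contains no solution if all $N$ observations fall in a fixed, sufficiently remote ball. ∎

**Proof of the corollary:** Two solutions in $U$ are two fixed points of $\Phi_\epsilon$, which gives the lower bound.

For the upper bound, the Appendix allows us to assume that $|g-Eg|\le s^2$ on $U$, at exponentially small cost. Then $g=-J(\eta-\eta^o)+O(s^2)$, and (2) gives

$$\Phi_\epsilon(\eta)-\eta^o=(I-\epsilon C^{-1}J)(\eta-\eta^o)+O(s^2).$$

Since $0<J\le C$, the matrix on the right is a strict contraction in the norm defining $U$. So $\Phi_\epsilon$ maps $U$ into itself for small $s$. Moreover, $L/N+\psi$ is convex, and hence

$$\frac{L(\Phi_\epsilon(\eta))-L(\eta)}N\ge\epsilon\Big(1-\frac\epsilon2\Big)g^TC(\eta)^{-1}g-O(|g|^3).$$

For small $s$, the right side is at least a positive multiple of $|g|^2$. Thus $g\to0$ along every sequence of iterates in $U$, and all limit points are solutions. Outside $F_N(1)$, there is only one solution in $U$. ∎

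## 4. The constant and the number of maxima.

Write $\bar\alpha_{ij}=2\alpha_i^o\alpha_j^o/(\alpha_i^o+\alpha_j^o)$. Call the covariance matrices *transversal* if, for each $u\ne0$, the vectors $P_i^ou$ with $h_i(u)=h(u)$ are affinely independent. For $m=2$, this holds whenever $\Sigma_1^o-\Sigma_2^o$ is nonsingular.

**Theorem 2.** *Suppose that no covariance matrix dominates, and let $\rho^o<\lambda\le1$.*

(a) *One has $c(\lambda)^2\ge(\lambda-\rho^o)\min_{i\ne j}\bar\alpha_{ij}$. If $n\ge2$, then also $c(\lambda)^2\le\lambda\max_{i\ne j}\bar\alpha_{ij}\le\lambda/2$.*

(b) *If the covariance matrices are transversal, then*

$$c(\lambda)=\min\Big\{\frac{h(u)}{\|a_{ij}(u)\|_\lambda}:\ i\ne j,\ u\ne0,\ h_i(u)=h_j(u)=h(u)\Big\}.$$

**Proof:** An admissible point of (3) costs at least $h(u)/\|a_{ij}(u)\|_\lambda$. A point $(u,0)\in\Gamma_{ij}$ can be rescaled to cost exactly this much.

In the coordinates $(\alpha,\mu,P)$, the form $C$ is block diagonal, with $P_i$-block $\frac12\alpha_i^o\operatorname{tr}(\Sigma_i^o\,dP_i)^2$. The functional $a=a_{ij}(u)$ is $\frac12u^T(dP_j-dP_i)u$. Hence, on $\Gamma_{ij}$,

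$$a^TC^{-1}a=\frac{h_i(u)^2}{2\alpha_i^o}+\frac{h_j(u)^2}{2\alpha_j^o}=\frac{h(u)^2}{\bar\alpha_{ij}}.$$

Part (a) now follows from $(\lambda-\rho^o)C\le D_\lambda\le\lambda C$ and Lemma 1(iii).

For (b), suppose that $h_i(u)=h_j(u)=h(u)$. Consider the map

$$u'\mapsto\big(R^{-2}\eta^o\cdot(T_i-T_{i'})(Ru')\big)_{i'},\tag{8}$$

where $i'\ne i$ runs over the indices with $h_{i'}(u)=h(u)$. Near $u$, it converges in $C^1$ to $(\frac12h_{i'}-\frac12h_i)_{i'}$, which vanishes at $u$ and is a submersion there. So (8) takes any prescribed value of size $o(1)$ at some point $u+o(1)$. The value zero shows that $(u,0)\in\Gamma_{ij}$. ∎

In particular, for equal weights, $n\ge2$, and no dominating covariance matrix,

$$\frac{\lambda-\rho^o}m\le c(\lambda)^2\le\frac\lambda m.$$

If the means are moved apart while the other parameters stay fixed, then $\rho^o\to0$. (Use $r_ir_jp\le\sqrt{p_ip_j}$ in the integral for $\operatorname{tr}C^{-1}B$.) The upper bound is therefore sharp. Separation makes the large-sample rate $\rho^o$ as small as one likes, yet uniqueness still fails with probability at least $\exp\{-(1+o(1))\sqrt{N/m}\}$.

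We remark that both the variable $z$ in (3) and the restriction $n\ge2$ are needed. Take $n=1$ and $m=2$, with a common true variance $\sigma^2$, and put $\Delta=|\mu_1^o-\mu_2^o|/\sigma$. Comparing the terms of order $R$ in the two exponents shows that $\Gamma_{12}$ is given by $a_{12}(u)\cdot z=-u(\mu_1^o-\mu_2^o)/\sigma^2$. Put $y=\|a_{12}(u)\|_1$ and $c_0=h(u)/y$, which does not depend on $u$. Minimizing over $z$ gives

$$c(1)=\min_{y\ge2}\frac{c_0}2\Big(y+\frac{\Delta^2}y\Big)=\begin{cases}c_0(1+\Delta^2/4),&\Delta\le2,\\c_0\Delta,&\Delta\ge2.\end{cases}$$

Here the tie must be produced by a deviation of the whole sample, and separation does help.

One might hope to restore an exponential rate by tolerating a bounded number of solutions. In the transversal case, this is impossible.

**Theorem 3.** *Suppose that the covariance matrices are transversal and that none dominates. For every fixed integer $\nu$ larger than an absolute constant,*

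$$\liminf_{N\to\infty}N^{-1/2}\log\Pr\{U\text{ contains at least }\nu\text{ nondegenerate local maxima}\}\ge-3c(1)\,\nu^{3/4}.$$

**Proof:** Put $\beta=2/\sqrt\nu$. Scale a minimizer $u$ from Theorem 2(b), with $\lambda=1$, so that $\|a_{ij}(u)\|_1^2=4\beta$. Then $\frac12h(u)=c(1)\sqrt\beta$.

We use $q=2\nu+1$ outliers, with $t_l=2\beta l$ for $|l|\le\nu$. Prescribe the value $-2t_l/R^2$ for the $j$th entry of (8) and the value $1/R$ for its other entries. This produces the points required in Lemma 2, with $\eta_R=\eta^o$ and $z=0$. The total cost is $(2\nu+1)\sqrt\beta\,c(1)$, which is less than $3c(1)\nu^{3/4}$ for $\nu\ge9$.

With $\xi=0$, the nondegenerate maxima of (4) correspond to the roots of

$$\phi_\nu(t)=\beta\sum_{|l|\le\nu}\tanh(t-2\beta l)-t$$

at which $\phi_\nu'<0$. Let $\phi$ be the corresponding symmetric sum over all integers $l$. The Fourier transform of $\operatorname{sech}^2$ is $\pi\zeta/\sinh(\pi\zeta/2)$. Poisson summation applied to $\phi'$, together with $\phi(0)=0$, gives

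$$\phi(t)=\sum_{j\ge1}\frac{\pi\sin(\pi jt/\beta)}{\sinh(\pi^2j/(2\beta))}.$$

The first term has amplitude of order $e^{-\pi^2\sqrt\nu/4}$, and the remaining terms are negligible beside it in $C^1$ as $\nu\to\infty$. On $|t|\le(\nu+2)\beta$, the difference $\phi-\phi_\nu$ and its derivative are $O(e^{-2\nu\beta})=O(e^{-4\sqrt\nu})$. This too is negligible, since $4>\pi^2/4$. For large $\nu$, therefore, $\phi_\nu$ has a root with negative derivative near each odd multiple of $\beta$ in $|t|\le(\nu+1)\beta$. There are more than $\nu$ of these. ∎

## 5. Concluding remarks.

The results above fix the extent to which the phrase "probability approaching 1" in [13] can be strengthened. It can be made exponential in $N$ exactly when one covariance matrix dominates. For $n=1$, this is the usual situation. For $n\ge2$, it fails on an open set of mixtures, and also whenever the true covariances are equal. No choice of step-size removes the obstruction, since all of the maps $\Phi_\epsilon$ have the same fixed points. The source of the slow rate is the estimation of the covariances. If they are known, $H$ grows only quadratically in $x$, and the proof of Theorem 1(b) gives an exponential bound.

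The maxima that we construct are of order $N^{-1/2}$ apart, and all are within $O(N^{-1/4})$ of the true parameters. What fails is uniqueness and the speed of the iteration, and not consistency. Our statements are asymptotic in $N$ for a fixed mixture, and they give no estimate of how large $N$ must be for the $o(1)$ terms to be small. We also do not know the true order of growth in $\nu$ of the exponent in Theorem 3.

## Appendix

We supply here the probability estimates used in Section 3. As before, $R=N^{1/4}$, and $U$ is compact.

**Lemma:** *Let $f(x,\eta)$ be real and continuous on $\mathbb R^n\times U$, and let $\gamma,K>0$.*

(i) *If $f=O(1+|x|^2)$ uniformly on $U$, then $\sup_U|N^{-1}\sum_kf(x_k,\eta)-Ef(x,\eta)|\le\gamma$, except with probability exponentially small in $N$.*

(ii) *If $f=O(1+|x|^4)$ uniformly on $U$, then, for small $\tau>0$ and large $N$,*

$$\Pr\Big\{\sup_U\Big|N^{-1}\sum_{|x_k|\le\tau R}f(x_k,\eta)-Ef(x,\eta)\Big|>\gamma\Big\}\le e^{-KR^2}.$$

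(iii) *Fix $\tau>0$ and $q\ge0$, and let $Z_q=R^{-3}\sum\nabla\ell(x_k,\eta^o)$, the sum being over $k>q$ with $|x_k|\le\tau R$. There is a $K_1$, depending only on $K$ and $J$, such that $\Pr\{|Z_q|>K_1\}\le e^{-KR^2}$ for large $N$. For each compact set $\mathcal S$,*

$$\limsup R^{-2}\log\Pr\{(Z_q,x_1/R,\dots,x_q/R)\in\mathcal S\}\le-\min_{\mathcal S}\mathcal I.$$

**Proof:** Fix $\kappa_0>0$ with $Ee^{2\kappa_0|x|^2}<\infty$. By compactness and dominated convergence, each $f(\cdot,\eta)$ lies between the members of one of finitely many pairs $f^-\le f^+$. These obey the same growth bound as $f$ and satisfy $E(f^+-f^-)\le\gamma/2$. It suffices to bound deviations of size $\gamma/4$ for each $f^\pm$. Part (i) is then Chernoff's bound.

For (ii), let $X=f^\pm(x)1\{|x|\le\tau R\}$, so that $EX\to Ef^\pm$. Put $t=\kappa/(\tau R)^2$. For a small $\kappa$ independent of $\tau$, we have $t|X|\le\kappa_0(1+|x|^2)$ once $\tau R\ge1$. The inequality $e^y\le1+y+y^2e^{|y|}$ then gives $\log Ee^{\pm tX}\le\pm tEX+O(t^2)$. So a deviation of size $\gamma/4$ has probability at most

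$$2\exp\{-\kappa\gamma R^2/(4\tau^2)+O(\tau^{-4})\},$$

and it remains to take $\tau$ small.

For (iii), the score $\nabla\ell(x,\eta^o)$ has mean 0 and covariance $J$, and it is $O(1+|x|^2)$. Truncation at $\tau R$ changes its first two moments by less than any power of $1/R$. Expanding the exponential gives, for each fixed vector $v$,

$$R^{-2}\log E\exp\{R^2v\cdot Z_q\}\to\tfrac12v^TJv.$$

Chernoff's bound in the coordinate directions yields $K_1$. With $v=J^{-1}Z$, it also shows that $Z_q$ lies within $\delta$ of a given $Z$ with probability at most $\exp\{-R^2(\frac12Z^TJ^{-1}Z-O(\delta)-o(1))\}$. By the form of the density, $x_l/R$ lies within $\delta$ of $u_l$ with probability at most $\exp\{-R^2(\frac12h(u_l)-O(\delta)-o(1))\}$. These events are independent. Cover $\mathcal S$ by finitely many products of such balls, and let $\delta\to0$. ∎
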